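\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HC}{{\mathcal H}_{\mathbb C}}
\newcommand{\HR}{{\mathcal H}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Structured conditioning of Hamiltonian eigenvalues]{A short proof of the structured conditioning formulae for simple Hamiltonian eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Butt\`a and Noschese expressed the structured condition number of a simple eigenvalue of a Hamiltonian matrix in the Frobenius norm, and a worst-case perturbation, through the projection of $yx^*$ onto the Hamiltonian matrices. Here $x$ and $y$ are suitably normalized right and left eigenvectors. We show that their theorem for complex perturbations is the Cauchy--Schwarz inequality for a sum of two terms, which also yields all the worst-case perturbations. Their theorem for real matrices and real perturbations follows from Bessel's inequality.
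\end{abstract}

\maketitle
\thispagestyle{empty}

\section{Introduction}
\label{sec:1}

An eigensolver that respects the structure of a matrix should be judged against perturbations that respect it too. For a simple eigenvalue $\lambda$, the largest first-order effect of such perturbations is measured by the structured condition number; see \cite{KKT06}. In the absence of structure, a worst perturbation is $yx^*$, where $x$ and $y$ are unit right and left eigenvectors \cite{W65}.

For Hamiltonian matrices and the Frobenius norm, Butt\`a and Noschese \cite[Theorem 2.2]{BN12} proved that a worst perturbation is the normalized projection of $yx^*$ onto the structure, provided that $y^*Jx$ is real, $J$ being the standard symplectic matrix. They also obtained a real counterpart \cite[Theorem 3.1]{BN12}. The complex result is used in \cite{NR17} to approximate structured pseudospectra.

The difficulty is that Hamiltonian matrices form only a real vector space, whereas the quantity $y^*Gx$, whose modulus has to be maximized over Hamiltonian $G$, is complex. Projecting $yx^*$ controls only its real part. In \cite{BN12} this is overcome with $4n^2+1$ Lagrange multipliers for matrices of order $2n$, followed by trace identities and a second maximization in two variables. The general formulae of \cite{KKT06} require a pattern matrix for the structure. The shortest earlier route known to us is that of Karow \cite{K10}, who describes the whole set of values of $y^*Gx$ through its support function. On that route one projects $\omega yx^*$ for every unimodular $\omega$, computes the norm of the projection as a function of $\omega$, and maximizes over $\omega$.

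The proof given here for the complex theorem has no multipliers, no support function, no trace computation and no maximization over a phase. In a suitable orthonormal basis $y^*Gx$ involves just two entries of a Hermitian matrix, and one of them occurs twice in the Frobenius norm. The Cauchy--Schwarz inequality for these two entries is the required bound.

The ingredients are familiar. Multiplying by $J$ to obtain a Hermitian matrix is standard. Completing a given vector to an orthonormal basis, and counting the off-diagonal entries of the first column twice, is a device from the Hermitian mapping problem; see \cite{T03, MMT08} and, in particular, \cite[Eq.\ (8) and Theorem 3.5]{AA13}. Our contribution is to observe that this device proves the theorem at once. For the real theorem we keep the orthogonality relation of \cite{BN12} and replace the variational argument by Bessel's inequality. That part is close to the treatment of real perturbations in \cite{BK04, K10}, and we claim no new idea for it.

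Section \ref{sec:2} contains the complex theorem and its consequences, and Section \ref{sec:3} the real one. Two examples are worked out in Section \ref{sec:4}, and Section \ref{sec:5} sums up.

\section{Eigenvalue conditioning under complex Hamiltonian perturbations}
\label{sec:2}

Let us fix the notation. We set
\[
J=\begin{pmatrix} 0 & I_n \\ -I_n & 0 \end{pmatrix},\qquad
\HC=\left\{G\in\mathbb C^{2n\times 2n}\colon GJ=(GJ)^*\right\}.
\]
Since $J^T=-J=J^{-1}$, the map $G\mapsto GJ^T$ preserves the Frobenius norm and sends $\HC$ onto the Hermitian matrices. For $A\in\mathbb C^{2n\times 2n}$ we put $A|_{\HC}=\frac12(A+JA^*J)$, so that
\begin{equation}
\label{eq:proj}
A|_{\HC}\,J^T=\tfrac12\left(AJ^T+(AJ^T)^*\right).
\end{equation}
The right-hand side is the Hermitian part of $AJ^T$. Hence $A|_{\HC}$ is the Hamiltonian matrix nearest to $A$. When it is nonzero, we write $A|_{\mathcal N}=A|_{\HC}/\|A|_{\HC}\|_F$.

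We use one classical fact \cite[Chapter 2]{W65}. Let $\lambda$ be a simple eigenvalue of a matrix $Q$, with right and left eigenvectors $x$ and $y$. Then $y^*x\neq0$ and, for every matrix $E$, the eigenvalue $\lambda_E(t)$ of $Q+tE$ that tends to $\lambda$ as $t\to0$ satisfies
\begin{equation}
\label{eq:der}
\dot\lambda_E(0)=\frac{y^*Ex}{y^*x}\;.
\end{equation}

\begin{theorem}[Butt\`a and Noschese]
\label{teo:1}
Suppose that $Q\in\HC$ has a simple eigenvalue $\lambda$, whose right and left eigenvectors $x$ and $y$ satisfy
\begin{equation}
\label{eq:norm}
\|x\|_2=\|y\|_2=1\;,\qquad \Im(y^*Jx)=0\;.
\end{equation}
Then, for every $E\in\HC$ with $\|E\|_F=1$,
\begin{equation}
\label{eq:max}
|\dot\lambda_E(0)|\le\max\left\{\left|\frac{y^*Gx}{y^*x}\right|\colon G\in\HC,\ \|G\|_F=1\right\}=\frac{\|yx^*|_{\HC}\|_F}{|y^*x|}\;,
\end{equation}
and
\begin{equation}
\label{eq:att}
\dot\lambda_E(0)=\pm\frac{\|yx^*|_{\HC}\|_F}{y^*x}\qquad\text{for}\qquad E=\pm yx^*|_{\mathcal N}\;.
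\end{equation}
\end{theorem}

\begin{remark}
\label{rem:sign}
Unit eigenvectors can always be made to satisfy \eqref{eq:norm}, by multiplying $y$ by a unimodular number. The first $\pm$ in \eqref{eq:att} is not printed in \cite{BN12}. It is needed because $\dot\lambda_E(0)$ is linear in $E$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{teo:1}]
For $G\in\HC$ put $S=GJ^T$ and $z=Jx$. Then $S$ is Hermitian, $\|S\|_F=\|G\|_F$, and $y^*Gx=y^*Sz$. By \eqref{eq:proj}, the choice $G=yx^*|_{\HC}$ corresponds to $S=R:=\frac12(yz^*+zy^*)$.

Since $c:=y^*z$ is real, there is an orthonormal basis in which $z=e_1$ and $y=ce_1+se_2$ with $s\ge0$. In this basis
\[
y^*Sz=cS_{11}+sS_{21}\;,\qquad R=\begin{pmatrix} c & s/2\\ s/2 & 0\end{pmatrix}\oplus 0\;.
\]
Hence $y^*Rz=c^2+s^2/2=\|R\|_F^2>0$. By the Cauchy--Schwarz inequality and $|S_{12}|=|S_{21}|$,
\begin{equation}
\label{eq:cs}
|y^*Sz|^2\le\left(c^2+\tfrac12 s^2\right)\left(|S_{11}|^2+2|S_{21}|^2\right)\le\|R\|_F^2\,\|S\|_F^2\;.
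\end{equation}
Thus $|y^*Sz|\le\|R\|_F$ when $\|S\|_F=1$, while $y^*Sz=\pm\|R\|_F$ for $S=\pm R/\|R\|_F$. In view of \eqref{eq:der}, these are \eqref{eq:max} and \eqref{eq:att}.
\end{proof}

\begin{remark}
\label{rem:eq}
All the maximizers can be read off \eqref{eq:cs}. Equality holds throughout if and only if $(S_{11},S_{21})=\mu\,(c,s/2)$ for some $\mu\in\mathbb C$ and the entries other than $S_{11},S_{12},S_{21}$ vanish. If $c\ne0$, then $\mu$ is real because $S_{11}$ is, and $\pm yx^*|_{\mathcal N}$ are the only maximizers. If $c=0$, the phase of $\mu$ is free, and the maximizers are the matrices $(\rme^{\rmi\theta}yx^*)|_{\mathcal N}$, $\theta\in[0,2\pi]$.
\end{remark}

Denote by $\kappa_{\HC}(\lambda)$ the maximum in \eqref{eq:max}, and by $\kappa(\lambda)=1/|y^*x|$ the unstructured condition number. The comparison between the two, discussed in \cite{KKT06, BN12}, is now immediate.

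\begin{proposition}
\label{prop:1}
For a simple eigenvalue $\lambda$ of $Q\in\HC$, with any unit right and left eigenvectors $x$ and $y$,
\begin{equation}
\label{eq:closed}
\kappa_{\HC}(\lambda)=\kappa(\lambda)\sqrt{\frac{1+|y^*Jx|^2}{2}}\;.
\end{equation}
In particular, $\kappa_{\HC}(\lambda)=\kappa(\lambda)$ if and only if $\Re\lambda=0$.
\end{proposition}

\begin{proof}
Neither side of \eqref{eq:closed} depends on the phase of $y$, so we may assume \eqref{eq:norm}. Then $c^2+s^2=1$ gives $\|R\|_F^2=(1+c^2)/2$, which is \eqref{eq:closed}. The two condition numbers therefore agree exactly when $y$ is parallel to $Jx$. From $Q^*J=-JQ$ we get $Q^*Jx=-\lambda Jx$, while $y$ spans the eigenspace of $Q^*$ for $\bar\lambda$. So $y$ is parallel to $Jx$ exactly when $\bar\lambda=-\lambda$.
\end{proof}

\section{Eigenvalue conditioning under real Hamiltonian perturbations}
\label{sec:3}

Let $\HR=\HC\cap\mathbb R^{2n\times2n}$. For real matrices we set $\langle A,B\rangle=\Trace(A^TB)$ and $B|_{\HR}=\frac12(B+JB^TJ)$. By \eqref{eq:proj}, $B|_{\HR}J^T$ is the symmetric part of $BJ^T$, so $B\mapsto B|_{\HR}$ is the orthogonal projection onto $\HR$. Given the eigenvectors $x$ and $y$, we write
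\[
\xi=\Re(yx^*)\;,\quad \eta=\Im(yx^*)\;,\quad X=\xi|_{\HR}\;,\quad Y=\eta|_{\HR}\;,
\]
and $m=\max\{\|X\|_F,\|Y\|_F\}$.

\begin{theorem}[Butt\`a and Noschese]
\label{teo:2}
Suppose that $Q\in\HR$ has a simple eigenvalue $\lambda$, whose right and left eigenvectors $x$ and $y$ satisfy
\begin{equation}
\label{eq:normr}
\|x\|_2=\|y\|_2=1\;,\qquad \Re(y^*Jx)\,\Im(y^*Jx)=\langle\xi,\eta\rangle\;.
\end{equation}
Then, for every $E\in\HR$ with $\|E\|_F=1$,
\begin{equation}
\label{eq:maxr}
|\dot\lambda_E(0)|\le\max\left\{\left|\frac{y^*Hx}{y^*x}\right|\colon H\in\HR,\ \|H\|_F=1\right\}=\frac{m}{|y^*x|}\;.
\end{equation}
The maximum is attained as follows.
\begin{enumerate}
\item[1)] If $\|X\|_F>\|Y\|_F$, then $\dot\lambda_E(0)=\pm m/(y^*x)$ for $E=\pm X/m$.
\item[2)] If $\|X\|_F<\|Y\|_F$, then $\dot\lambda_E(0)=\mp\rmi\, m/(y^*x)$ for $E=\pm Y/m$.
\item[3)] If $\|X\|_F=\|Y\|_F$, then $\dot\lambda_E(0)=\rme^{-\rmi\theta}m/(y^*x)$ for $E=(X\cos\theta+Y\sin\theta)/m$ and every $\theta\in[0,2\pi]$.
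\end{enumerate}
\end{theorem}

\begin{proof}
Put $c=y^*Jx$ and $Z=y(Jx)^*=(\xi+\rmi\eta)J^T$. By \eqref{eq:proj},
\[
T:=(X+\rmi Y)J^T=\tfrac12(Z+Z^T)\;.
\]
A matrix of rank one is not skew-symmetric, so $T\ne0$ and $m>0$. Since $\Trace(Z^2)=\bar c^{\,2}$,
\begin{equation}
\label{eq:orth}
4\langle X,Y\rangle=2\,\Im\Trace(T^TT)=\Im\Trace(Z^TZ+Z^2)=2\langle\xi,\eta\rangle-2\,\Re c\,\Im c\;,
\end{equation}
and this vanishes by \eqref{eq:normr}. For $H\in\HR$ we have
\[
y^*Hx=\langle\xi,H\rangle-\rmi\langle\eta,H\rangle=\langle X,H\rangle-\rmi\langle Y,H\rangle\;.
\]
As $X$ and $Y$ are orthogonal and have norm at most $m$, Bessel's inequality gives $|y^*Hx|^2\le m^2\|H\|_F^2$. The same formula gives
\[
y^*(\alpha X+\beta Y)x=\alpha\|X\|_F^2-\rmi\beta\|Y\|_F^2\qquad(\alpha,\beta\in\mathbb R)\;.
\]
With \eqref{eq:der} this yields 1), 2) and 3). In each case $\|E\|_F=1$ and $|y^*Ex|=m$, and \eqref{eq:maxr} follows.
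\end{proof}

\begin{remark}
\label{rem:phase}
By \eqref{eq:orth}, the second condition in \eqref{eq:normr} says that $\Trace(T^TT)$ is real. It can always be met, since replacing $y$ by $\rme^{\rmi\varphi}y$ multiplies this trace by $\rme^{2\rmi\varphi}$. The unimodular factors $\pm1$, $\mp\rmi$, $\rme^{-\rmi\theta}$ in the values of $\dot\lambda_E(0)$ are not printed in \cite{BN12}, whose three identities should be read as equalities of moduli; see Example 4.2.
\end{remark}

\section{Test examples}
\label{sec:4}

Both examples can be checked by hand.

\medskip
\noindent{\bf Example 4.1.} For $a\in\mathbb R$, take
\[
Q=\begin{pmatrix}1&2a\\0&-1\end{pmatrix},\qquad \lambda=1\;,\qquad x=\begin{pmatrix}1\\0\end{pmatrix},\qquad y=\frac1{\sqrt{1+a^2}}\begin{pmatrix}1\\a\end{pmatrix}.
\]
Here $\kappa(\lambda)^2=1+a^2$ and $y^*Jx=-a/\sqrt{1+a^2}$, so \eqref{eq:closed} gives $\kappa_{\HC}(\lambda)^2=\frac12+a^2$. To verify this directly, write a Hamiltonian perturbation as
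\[
E=\begin{pmatrix}k&p\\ l&-\bar k\end{pmatrix},\qquad k\in\mathbb C\;,\quad l,p\in\mathbb R\;.
\]
Then $\dot\lambda_E(0)=k+al$. Under the constraint $2|k|^2+l^2+p^2=1$, the largest value of $|k+al|^2$ is indeed $\frac12+a^2$. It is attained when $(k,l,p)$ is a real multiple of $(\frac12,a,0)$, that is, at $E=\pm yx^*|_{\mathcal N}$.

\medskip
\noindent{\bf Example 4.2.} Take
\[
N=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Q=\diag(I_2-N,\,-I_2-N)\;.
\]
The eigenvalue $\lambda=1+\rmi$ is simple, with $x=y=(1,\rmi,0,0)^T/\sqrt2$. We have $y^*Jx=0$, and both \eqref{eq:norm} and \eqref{eq:normr} hold. Moreover,
\[
X=\tfrac14\diag(I_2,-I_2)\;,\qquad Y=\tfrac14\diag(N,N)\;,\qquad \|X\|_F=\|Y\|_F=\tfrac12\;.
\]
The unstructured, complex structured and real structured condition numbers are therefore $1$, $1/\sqrt2$ and $1/2$. For $E=2(X\cos\theta+Y\sin\theta)$ one finds $Ex=\frac12\rme^{-\rmi\theta}x$. Hence $\lambda_E(t)=\lambda+\frac t2\rme^{-\rmi\theta}$ exactly, in agreement with case 3) of Theorem \ref{teo:2}.

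\section{Conclusions}
\label{sec:5}

For a simple eigenvalue and the Frobenius norm, the complex theorem of \cite{BN12} reduces to the single estimate \eqref{eq:cs}. The closed form of the condition number, the list of all worst-case perturbations and the special role of purely imaginary eigenvalues come from the same computation. The real theorem reduces to Bessel's inequality, once its normalization is recognized as the orthogonality of two projections.

\end{document}
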